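# A sharp lower bound for the number of observations wasted in stochastic approximation on a lattice

Claude

*Autonomous unpublished manuscript*

*Abstract.* Mukerjee showed that the root of a regression function can be sought on a lattice so that the number $N$ of observations outside the points bracketing the root is finite. We ask how small $N$ can be made. Under his first moment assumption there is no uniform bound: for every procedure with his property there is an error law under which $N\to\infty$ in probability as the root of a straight line approaches a lattice point. For normal errors of known variance $\sigma^2$, and for bio-assay at level $\alpha$ with $\sigma^2=\alpha(1-\alpha)$, we find the best uniform bound. Suppose that the regression function has at most one lattice zero, changes sign within $D$ steps of the origin, and is at least $\Delta$ in absolute value outside the bracket. For procedures given neither $\Delta$ nor $D$, the best worst-case value of $EN$ is $2\sigma^2\Delta^{-2}(\log D+\log\log\Delta^{-1})$, in the sense of an upper limit as $\Delta\to0$ and $D\to\infty$.

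## 1. Introduction

Let $Z$ denote the integers. At each $x\in Z$ an experimenter can observe responses with an unknown law $H(\cdot\mid x)$ and mean $m(x)$. The function $m$ passes from negative to positive values, and the observations should be concentrated where it does so. Let $d_-$ be the last point at which $m<0$ and $d_+$ the first at which $m>0$. We call $G=\{d_-,\dots,d_+\}$ the bracket. Observations outside $G$ are called wasted, and $N$ is their total number.

The up-and-down method of Derman [7] wastes a positive fraction of its observations. Mukerjee [14] used isotonic regression to obtain $N<\infty$ almost surely, assuming of the errors only that their tails have an integrable envelope. Dupač and Herkenrath [8] compare these two procedures with a third. It is natural to seek a bound for $EN$ that does not deteriorate when the root lies near a lattice point. Such a bound should involve only the distance $D$ to the root and a lower bound $\Delta$ for $|m|$ *outside* the bracket.

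We show first that under Mukerjee's moment assumption no procedure has such a bound. We then show that, for normal errors and for bio-assay, every procedure has worst-case expected waste at least
$$(2-o(1))(1-1/D)\,\sigma^2\Delta^{-2}(\log D+\log\log\Delta^{-1})$$
along a sequence $\Delta\to0$. Finally, for each $\epsilon>0$ we construct a procedure, using neither $\Delta$ nor $D$, which attains this order with leading constant $2+\epsilon$. It requires at most one lattice zero, a known variance bound, and either bounded responses or symmetric errors.

Both logarithms have precedents. The term $\log D$ is the cost of noisy binary search, studied by Burnashev and Zigangirov [4] and Karp and Kleinberg [13]. Gretta and Price [11] obtained its sharp constant for monotone response probabilities. Their search is given the tolerance $\Delta$, and it stops with a prescribed chance of error. The iterated logarithm appears in Farrell's [9] lower bound for testing the sign of a single mean. Sequential sign tests are combined with bisection in [10] and [17], where the criterion is estimation error on a continuum. Bounded expected regret for bandits with a known best mean is studied in [3]. In our problem sampling never stops, $\Delta$ is unknown, and the values of $m$ in the bracket may be arbitrarily small. To our knowledge the optimal order of $EN$ has not been determined in this setting. We find that the two costs add, and that each need be paid only once.

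## 2. Model and procedure

A procedure chooses $x_n\in Z$ as a measurable function of the earlier responses and an auxiliary random variable. Given the past, the response $y_n$ has law $H(\cdot\mid x_n)$. Other lattices and target levels reduce to this case by a change of scale and origin.

(1) We assume that there are integers $d_-<d_+\le d_-+2$ such that $m(x)<0$ for $x\le d_-$, $m(x)>0$ for $x\ge d_+$, and $m(x)=0$ in between.

Thus $G$ has two or three points. For $\Delta>0$ and an integer $D\ge1$, let $M(\Delta,D)$ be the class of functions satisfying (1) with $|d_-|\le D$ and $|m(x)|\ge\Delta$ for all $x\notin G$. Monotonicity is not required. Every function which satisfies the sign conditions of [14] and has at most one lattice zero belongs to one of these classes.

For the upper bound we assume that one of the following holds at every $x$, with known constants:
$$|y|\le B\quad\text{and}\quad E(y^2\mid x)\le\sigma^2+B|m(x)|;\tag{2}$$
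$$y-m(x)\text{ is symmetric about }0\text{ and has variance at most }\sigma^2.\tag{3}$$

The *normal case*, $H(\cdot\mid x)=\mathcal N(m(x),\sigma^2)$, satisfies (3). In the *bio-assay case*, $y+\alpha$ is a Bernoulli variable, where $0<\alpha<1$ is the target probability. Then $E(y^2\mid x)=\alpha(1-\alpha)+(1-2\alpha)m(x)$, so (2) holds with $\sigma^2=\alpha(1-\alpha)$ and $B=1$.

We describe the procedure under (2) with $\sigma=1$ and $B\ge1$. Fix $0<\eta\le1/10$ and put
$$\gamma=\eta^2/24,\qquad \delta_k=(\eta/B)(1-\eta)^k,\qquad u_k=\lceil\delta_k^{-2}\rceil\quad(k\ge0).$$
Let $\pi$ be the probability distribution on $Z$ with $\pi_j$ proportional to $(1+|j|)^{-1-\eta}$. The procedure alternates between a search and sequences of sign tests. Both are conveniently described in terms of gamblers.

*The search.* The search uses only its own observations, the first $u_0$ of which are taken at $0$. For $j\in Z$ and $k\ge0$, gambler $(j,k)$ enters after the $u_k$th search observation, with capital $u_k\pi_j$.

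Before each later observation, let $w_j$ be the sum, over the gamblers $(j,k)$ who have entered, of $\delta_k$ times their capital. Choose a median $e$ of the weights $w_j$, so that $|\sum_{j<e}w_j-\sum_{j>e}w_j|\le w_e$. Put $s_j=1$ for $j<e$ and $s_j=-1$ for $j>e$, and choose $s_e\in[-1,1]$ so that $\sum_js_jw_j=0$. Observe $y$ at $e+1$ if $s_e>0$, and at $e$ otherwise. Multiply the capital of gambler $(j,k)$ by $1+\delta_ks_jy$.

Sampling at a weighted median goes back to Horstein [12]. Choosing the move so that the bets cancel is the idea of defensive forecasting [16].

*The tests.* These are tests of power one, of the kind described by Robbins [15], with weights adapted to earlier tests. The *record* of a point is the greatest length of a test completed there, or $0$ if there has been none. At the start of a test let $R_1,\dots,R_4$ be the four largest records, taken at distinct points. Let $\kappa(R)$ be the number of $k$ with $u_k\le R$.

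A *test of order $i$* at $x$ takes fresh observations at $x$. For each $k\ge0$ and each sign $\pm$ it has a gambler with initial capital
$$c_{ik}=\frac1{16\,i(i+1)}\sum_{l=1}^4\pi_{k-\kappa(R_l)}.\tag{4}$$
This gambler sits out the first $u_k$ observations of the test. Each later response multiplies his capital by $1\pm\delta_ky$. The test ends as soon as some gambler's capital reaches $1$, and it declares that gambler's sign. In a *one-sided* test only the gamblers of one sign play.

*The cycles.* Put $t_1=1$. Cycle $r$ has four steps.

i) Continue the search until it has taken $t_r$ observations in all.

ii) Choose one of these $t_r$ observations uniformly at random. To its point add an independent integer which equals $v$ with probability $2^{-|v|}/3$. Call the result $\theta_r$. (Candidates are also drawn from the points visited by a search in [11].)

iii) Make a test of order $1$ at $\theta_r$. After a declaration $+$ move one step down, after a declaration $-$ move one step up, and make a test of the next order. Stop when two successive declarations agree. This step uses only $\theta_r$ and one of its neighbors, and it may last forever. Let $n_r$ be its number of observations.

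iv) Make two *checks*: one-sided tests of order $1$, for $+$ at $\theta_r+4$ and for $-$ at $\theta_r-4$, each cut off after $\lceil\gamma n_r\rceil$ observations. If they take $\nu_r$ observations together, put
$$t_{r+1}=t_r+\lceil\gamma(t_r+\nu_r)\rceil.$$

A long step iii) suggests that $\Delta$ is small and that the search should be lengthened. It may instead be due to a tiny value of $m$ inside $G$. The checks guard against that possibility.

## 3. Asymptotic results

*Notation.* Write
$$\ell=\log\log\Delta^{-1},\qquad\Lambda=\log D+\ell.$$
In the normal and bio-assay cases, $W(\Delta,D)$ is the supremum of $EN$ over $M(\Delta,D)$ for the procedure under discussion.

The first theorem concerns linear regression functions with independent, identically distributed errors of mean zero. All such models with positive slope satisfy the assumptions of [14].

**Theorem 1.** *Suppose that a procedure has $N<\infty$ a.s. whenever $m$ is linear with positive slope and the errors are i.i.d. with mean zero. Then there is an error law with mean zero under which:*

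(A) *for $m(x)=x$, each of the points $-1,0,1$ is observed infinitely often a.s.;*

(B) *for $m(x)=x-\theta$, we have $N\to\infty$ in probability as $\theta\to0$, $\theta\ne0$.*

The lines in (B) with $|\theta|<1$ all belong to $M(1,1)$.

**Theorem 2.** *Consider any procedure in the normal or the bio-assay case, and let $\epsilon>0$. There are arbitrarily small $\Delta$ such that, for all $D\ge1$,*
$$W(\Delta,D)\ge(2-\epsilon)(1-1/D)\,\sigma^2\Delta^{-2}\Lambda.$$
*This remains true if the supremum is restricted to non-decreasing $m$.*

**Theorem 3.** *Assume (2), or assume (3), and let $\epsilon>0$. There are a procedure and constants $C,\Delta_0>0$, depending only on $\epsilon$ and the constants in that assumption, such that*
$$EN\le(2+\epsilon)\,\sigma^2\Delta^{-2}\Lambda+C\Delta^{-2}$$
*whenever $\Delta\le\Delta_0$, $D\ge1$ and $m\in M(\Delta,D)$. If such an $m$ has a lattice zero, then a.s. all but finitely many observations are taken at that zero.*

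**Corollary.** *In the normal and bio-assay cases, if $D(\Delta)\to\infty$ at any rate as $\Delta\to0$, then*
$$\inf_{\text{procedures}}\ \limsup_{\Delta\to0}\ \frac{\Delta^2\,W(\Delta,D(\Delta))}{\log D(\Delta)+\log\log\Delta^{-1}}=2\sigma^2.$$

We begin with three lemmas on the procedure of Section 2. They are needed only for Theorem 3. In them (2) holds with $\sigma=1$, and $m\in M(\Delta,D)$ with $\Delta\le\delta_0$ and $\ell\ge3$. The letter $C$ denotes constants depending only on $\eta$ and $B$.

Let $k^*$ be the least $k$ with $\delta_k\le\Delta$, and put
$$\delta=\delta_{k^*},\qquad u=u_{k^*},\qquad g=(1-3\eta)\delta^2/2.$$
Then
$$g\ge(1-5\eta)\Delta^2/2,\qquad\delta^2\le3g,\qquad1/3\le gu\le1.\tag{5}$$

For $|v|\le\eta$ we have $\log(1+v)\ge v-(1+\eta)v^2/2$. If $|s|\le1$ and $sm(x)\ge0$, it follows from (2) and $\delta B\le\eta$ that
$$E[\log(1+\delta sy)\mid x]\ge(1-\eta)\delta|sm(x)|-(1+\eta)\delta^2/2.\tag{6}$$
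The right side is always at least $-3g$. It is at least $g$ when $x\notin G$ and $|s|=1$.

We imagine the search continued indefinitely, with fictitious observations if necessary. Let $h_t$ be the number of its first $t$ observations that lie in $G$.

**Lemma 1.** *There is a random variable $t^*\ge u$ such that $h_t\ge\eta t/4$ for all $t>t^*$, and*
$$Et^*\le\frac{(1+\eta)\log D}{(1-3\eta)g}+Cu.$$

**Proof.** Since $\sum s_jw_j=0$, betting leaves the total capital unchanged. After $t$ observations the total is therefore $\sum_{u_k\le t}u_k\le Ct$.

Take $j=d_-$. For $t\ge u$ let $X_t$ be the logarithm of the factor by which the capital of gambler $(j,k^*)$ has grown. Using $t/u\le3gt$, we get
$$X_t\le\log\frac{Ct}{u\pi_j}\le(1+\eta)\log D+\eta gt+C.\tag{7}$$

By construction $s_j\ge0$ when the observation point $x$ exceeds $j$, and $s_j\le0$ otherwise. Hence $s_jm(x)\ge0$. Also $|s_j|=1$ when $x\notin G$. By (6),
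$$X_t\ge g(t-u)-4gh_t+S_t,$$
where $S_t$ is a martingale with $S_u=0$. Given the past, each of its increments lies in an interval of length $3\delta B$.

By Hoeffding's lemma and (5), $\exp\{\lambda(-S_t-\eta g(t-u))\}$ is a supermartingale for $\lambda=\eta/(4B^2)$. The maximal inequality shows that $\xi=\sup_{t\ge u}(-S_t-\eta g(t-u))$ satisfies $E\xi\le1/\lambda$.

If $t\ge u$ and $h_t<\eta t/4$, then $X_t\ge(1-2\eta)gt-1-\xi$. With (7) this gives
$$t\le\frac{(1+\eta)\log D+\xi+C}{(1-3\eta)g}.$$
Take $t^*$ to be the right side, with $C\ge1$. ∎

**Lemma 2.** *Consider a test of order $i$ at $x$, conditionally on the past at its start. Let $\tau$ be its length.*

(a) *If $m(x)\le0$, it declares $+$ with probability at most $1/(4i(i+1))$. The same holds for $-$ if $m(x)\ge0$. We call such declarations false.*

(b) *Suppose that $x\notin G$ and that the gamblers with the sign of $m(x)$ play. On $\{\tau>u\}$, the conditional expectation of $\tau-u$ given the first $u$ responses is at most $(1+\log(1/c_{ik^*}))/g$.*

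(c) *A two-sided test at a point with $m(x)\ne0$ ends a.s.*

**Proof.** In (a), the total capital of the gamblers of the false sign is a non-negative supermartingale. By (4) it starts at no more than $1/(4i(i+1))$, and the maximal inequality applies.

In (b), consider gambler $k^*$ of the correct sign. After the first $u$ responses his log capital is $\log c_{ik^*}$. It then has drift at least $g$, by (6), and it is at most $\log(1+\eta)<1$ up to and including time $\tau$. Optional stopping and monotone convergence give the bound.

For (c), repeat this argument with any $k$ such that $\delta_k\le|m(x)|$. ∎

We need some terms for the cycles.

- A cycle *succeeds* if $\theta_r\in G$ and step iii) makes no false declaration.
- It is *ripe* if $h_{t_r}\ge\eta t_r/4$, and *early* if $t_r<u$.
- It is *near* if $\theta_r$ is within distance $4$ of $G$, and *far* otherwise.
- A cycle which is near or not early becomes *heavy* at the start of step iii). A far early cycle becomes heavy when step iii) has taken $u$ observations without ending.

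In a successful cycle step iii) stays in $G$ and never ends. Indeed, a true declaration at a point of $G$ leads to another point of $G$, where the same declaration would be false. By Lemma 2(a), the conditional probability of success given $\theta_r\in G$ is at least $1-\sum_i1/(2i(i+1))=1/2$. Hence, given the past at the end of step i),
$$\text{a ripe cycle succeeds with probability at least }\ \frac\eta4\cdot\frac13\cdot\frac12=\frac\eta{24}.\tag{8}$$

A test is *counted* if it is made outside $G$ in step iii), or if it is a check in a cycle with $\theta_r$ within distance $1$ of $G$. In the latter case $\theta_r-4<d_-$ and $\theta_r+4>d_+$. Thus Lemma 2(b) applies to every counted test.

Let $\rho$ be the number of cycles. Let $I$ be the largest order of a counted test, with $I=1$ if there is none. Let $L$ be the number of counted tests that take an observation while their cycle is heavy. Write $\sum'$ for a sum over the far early cycles.

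**Lemma 3.** *We have*
$$E\rho\le C(\log u+\log\Lambda),\qquad EI\le C\Lambda,\qquad E\,{\textstyle\sum'}\min(n_r,u)\le Cu,\qquad EL^2\le C(\log\Lambda)^2.$$

**Proof.** A successful cycle is the last one. By (8), the number of ripe cycles is therefore dominated by a geometric variable with mean at most $C$. The same holds for near cycles: because of the random shift in step ii), the conditional probability that a cycle is near is at most $C$ times the conditional probability that $\theta_r\in G$.

Since $t_{r+1}\ge(1+\gamma)t_r$, there are at most $C\log u$ early cycles, and at most $C(1+\log(t^*/u))$ cycles with $u\le t_r\le t^*$. The function $(1+\log v)^2$ is concave for $v\ge1$, so by Lemma 1 the latter number has second moment at most $C(\log\Lambda)^2$. All cycles with $t_r>t^*$ are ripe. This proves the first bound.

The first declaration in step iii) fixes the pair $\{x,x+1\}$ on which that step runs. If the pair is not contained in $G$, then $m(x)>0$ or $m(x+1)<0$. At such a point a subsequent test can prolong the step only by a false declaration, which has probability at most $1/8$. The tests alternate between the two points. Hence, from any stopping time in step iii),
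$$P(\text{the pair is not contained in }G\text{ and }2v+2\text{ further tests are begun in this step}\mid\text{past})\le8^{-v}.\tag{9}$$
Summing over cycles gives $E2^I\le CE\rho$. Jensen's inequality then gives $EI\le C\Lambda$.

By (9) and Lemma 2(c), step iii) of a far cycle ends a.s. Both of its checks lie on the same side of $G$, so one of them tests for a false sign. With conditional probability at least $1/2$ this check runs its full length, and then
$$t_{r+1}-t_r\ge\gamma^2n_r.\tag{10}$$
The sum of $\min(t_{r+1}-t_r,u)$ over completed early cycles is at most $2u$. Therefore $E\sum'\min(n_r,u)\le4\gamma^{-2}u$.

Among early cycles with $n_r>u$, (10) can occur at most $1+\gamma^{-2}$ times. So the number of far early cycles which become heavy is dominated by a sum of boundedly many geometric variables of mean $2$. Together with the first two paragraphs, this shows that the number $J$ of heavy cycles satisfies $EJ^2\le C(\log\Lambda)^2$.

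Let $L_a$ be the contribution to $L$ of the $a$th heavy cycle, or $0$ if there is none. By (9), its conditional second moment, at the time the cycle becomes heavy, is at most $C\,1_{\{J\ge a\}}$. Write $L$ as the sum of the conditional means of the $L_a$ plus a sum of martingale differences. The first sum is at most $CJ$, and the second has second moment at most $CEJ$. Thus $EL^2\le CEJ^2$. ∎

**Proof of Theorem 1.** The perturbation below is that of Bahadur and Savage [2]. Category arguments for deciding questions about a mean are used by Dembo and Peres [6], and our first step is close to the argument of [1].

For an integrable law $F$ with mean $\mu$, let $P_F$ govern the experiment with responses $x+z+z'$, where $z\sim F$ and $z'$ is an independent standard normal variable. The regression function is $x+\mu$.

Suppose that $0<|\mu|<1$, so that $G$ has two points. We claim that both are observed infinitely often a.s. Otherwise there are $x^0\in G$ and $n$ such that, with positive probability, all observations after the $n$th are taken at $x^0$. Keep the errors, and replace the regression function by an increasing line with the same value at $x^0$ and with its root at distance $5/2$ from $x^0$.

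The errors have an everywhere positive density. So the joint laws of the auxiliary variable and the first $n$ observations are equivalent in the two models. Given these data, the probability of remaining at $x^0$ forever is the same in both. In the new model $x^0$ is outside the bracket, so $N=\infty$ with positive probability. This contradiction proves the claim.

Let $\mathcal F$ be the set of laws with mean zero. It is complete in the metric $d(F,F')=\int(1+|z|)\,d|F-F'|$. For $v\in\{-1,0,1\}$ and $n\ge1$ put
$$U_{vn}=\{F\in\mathcal F:\ P_F(x_i=v\text{ for some }i>n)>1-1/n\}.$$
The probability of an event determined by finitely many observations is continuous in $F$ with respect to total variation. Hence $U_{vn}$ is open.

To see that it is dense, suppose that $v\ge0$; the case $v=-1$ is symmetric. Write $[z]$ for the unit mass at $z$. Given $F\in\mathcal F$ and $0<b<1$, the law $F_1=(1-b^2)F+b^2[-1/b]$ has mean $-b$. By the claim there is $n'$ with
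$$P_{F_1}(x_i=v\text{ for some }n<i\le n')>1-1/n.$$
The law $F_2=(1-a)F_1+a[(1-a)b/a]$ has mean zero, and it changes this probability by at most $n'a$. Thus $F_2\in U_{vn}$ for small $a>0$. Moreover
$$\limsup_{a\to0}d(F,F_2)\le2b+b^2\Big(2+\int|z|\,dF\Big),$$
which tends to $0$ with $b$.

By Baire's theorem some $F$ lies in every $U_{vn}$. Its convolution with the standard normal law satisfies (A).

This error law has a density. So for each $n$ the law of the first $n$ observations under $m(x)=x-\theta$ converges in total variation, as $\theta\to0$, to their law under $m(x)=x$. For $0<|\theta|<1$ one of the points $\pm1$ is outside the bracket. Hence (A) implies (B). ∎

**Proof of Theorem 2.** We may assume that $D\ge2$. For even $j$ let $N_j$ be the number of observations outside $\{j,j+1\}$. Let $P_j$ govern the experiment in which $m$ is $-\Delta$ to the left of this pair, $0$ on it, and $\Delta$ to its right. Let $Q$ govern the experiment with $m\equiv0$.

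If $|j|\le D$, replacing the two zeros by $-b$ and $b$, where $0<b<\Delta$, gives a non-decreasing member of $M(\Delta,D)$ for which $N=N_j$. Let $b\to0$ with a fixed number of observations, and then let that number increase. Writing $W=W(\Delta,D)$, we obtain
$$E_jN_j\le W.\tag{11}$$

Let $K$ be the larger of the Kullback–Leibler divergences of the response laws with means $\pm\Delta$ from the response law with mean $0$. In both cases $K\sim\Delta^2/(2\sigma^2)$. Observations on $\{j,j+1\}$ contribute nothing to the divergence of $P_j$ from $Q$. By the chain rule and (11), that divergence is at most $KW$, even for the infinite experiment.

Fix $D$ even integers $j$ in $[-D,D]$. For events $A_j$, let $p$ and $q$ be the averages of $P_j(A_j)$ and $Q(A_j)$ over these $j$. The data processing inequality and convexity of divergence give
$$KW\ge p\log(1/q)-\log2.\tag{12}$$

Now put
$$a_k=k!\,(k-1)!,\qquad A_{jk}=\{a_k<N_j\le a_{k+1}\}.$$
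At most one $N_j$ is finite, so the events $A_{jk}$ are disjoint as both indices vary. Thus the numbers $q_k=\sum_{j\text{ even}}Q(A_{jk})$ have sum at most $1$, and $q_k\le1/k$ for infinitely many $k$. Let $k\to\infty$ through these values, and take $\Delta=1/k!$. Then
$$a_k=\Delta^{-2}/k,\qquad a_{k+1}=(k+1)\Delta^{-2},\qquad\ell\sim\log k.$$
All terms $o(1)$ below are uniform in $D$ and $j$. We may assume that $W\le2\sigma^2\Delta^{-2}\Lambda$, since otherwise there is nothing to prove.

Suppose first that $\log D>\sqrt k$. Take $A_j=\{N_j<\infty\}$. Then $p=1$ and $q\le1/D$, so (12) gives $KW\ge(1-o(1))\Lambda$.

Suppose next that $\log D\le\sqrt k$, and take $A_j=A_{jk}$. By (11) and Markov's inequality,
$$P_j(N_j>a_{k+1})\le2\sigma^2\Lambda/(k+1)=o(1).$$
The event $\{N_j\le a_k\}$ is determined by the experiment stopped just before the $(a_k+1)$st response outside $\{j,j+1\}$ is seen. For this stopped experiment the divergence is at most $Ka_k=o(1)$. By Pinsker's inequality,
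$$P_j(N_j\le a_k)\le Q(N_j<\infty)+o(1).$$
The probabilities $Q(N_j<\infty)$ have sum at most $1$. Hence $p\ge1-1/D-o(1)$, while $q\le1/(kD)$. Now (12) gives
$$KW\ge(1-1/D-o(1))(\log D+\log k)-\log2=(1-1/D)(1-o(1))\Lambda.$$
Division by $K$ completes the proof. ∎

**Proof of Theorem 3.** First assume (2). After rescaling the responses and enlarging $B$ if necessary, we may take $\sigma=1$ and $B\ge1$. Rescaling changes $\ell$ only by a bounded amount.

Among the first $n$ observations, let $N_n$ be the number wasted, $T_n$ the number taken by the search, and $V_n$ the number taken by counted tests. Put $z=EN_n/u$, which is finite.

If the checks of a cycle are not counted, then all its tests in step iii) are counted, and $\nu_r\le2\gamma n_r+2$. Therefore
$$N_n\le T_n+(1+2\gamma)V_n+2\rho.\tag{13}$$

*The tests.* Call a counted test *long* if $\tau>u$. Every long test is included in $L$. A counted test not included in $L$ lies within the first $u$ observations of step iii) of a far early cycle. Hence
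$$V_n\le{\textstyle\sum'}\min(n_r,u)+uL+\sum_{\rm long}(\tau-u),\tag{14}$$
where the last sum is over long tests begun by time $n$. By Lemma 2(b), the expectation of that sum is at most
$$g^{-1}E\sum_{\rm long}\big(1+\log(1/c_{ik^*})\big).$$

At the start of such a test let $R$ be the largest record outside $G$. Since $G$ has at most three points, $R$ is one of $R_1,\dots,R_4$. By (4),
$$\log(1/c_{ik^*})\le C+2\log(1+I)+(1+\eta)\log(1+|k^*-\kappa(R)|).$$

If $R<u$, then $|k^*-\kappa(R)|\le k^*\le C\log\Delta^{-1}$. *At most one long test starts with $R<u$*, since $R>u$ once that test is complete. If $R\ge u$, then $|k^*-\kappa(R)|\le C(1+\log(R/u))$, and $R\le N_n$. It follows that
$$\sum_{\rm long}\big(1+\log(1/c_{ik^*})\big)\le(1+\eta)\ell+CL\,(I+N_n/u)^{1/2}.$$
By (14), (5), Lemma 3 and the Cauchy–Schwarz inequality,
$$EV_n\le(1+\eta)\ell/g+Cu(\log\Lambda)(\Lambda+z)^{1/2}.\tag{15}$$

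*The search.* Let $\Sigma_n$ be the sum of $t_r$ over the ripe cycles whose step i) is complete by time $n$. At most one of these cycles succeeds, and for that cycle $t_r\le T_n$. Thus (8) gives
$$(\eta/24)\,E\Sigma_n\le ET_n.$$

Among the cycles completed by time $n$, take the last with $t_r\le t^*$ and sum the increments $t_{r+1}-t_r$ from that cycle on. All subsequent cycles are ripe. The completed cycles satisfy $\sum\nu_r\le(1+2\gamma)V_n+2\rho$. We obtain
$$T_n\le(1+\gamma)t^*+\gamma\Sigma_n+2\gamma V_n+2\rho,$$
which also holds if no cycle is complete. Since $\gamma=\eta^2/24$,
$$(1-\eta)ET_n\le(1+\gamma)Et^*+2\gamma EV_n+2E\rho.\tag{16}$$

*Conclusion.* Combine (13), (15) and (16) with Lemmas 1 and 3. With an absolute constant in $O(\eta)$,
$$EN_n\le(1+O(\eta))\Lambda/g+Cu(\log\Lambda)(\Lambda+z)^{1/2}.$$
The last term is at most
$$\eta u(\Lambda+z)+Cu(\log\Lambda)^2\le2\eta\Lambda/g+\eta EN_n+Cu.$$
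Move $\eta EN_n$ to the left, let $n\to\infty$, and use (5). This gives
$$EN\le(2+O(\eta))\Delta^{-2}\Lambda+C\Delta^{-2},$$
which is the required bound when $\eta$ is small.

Suppose now that $m$ has a lattice zero. There are finitely many cycles a.s., so step iii) of the last one is infinite. By Lemma 2(a) and the Borel–Cantelli lemma it makes only finitely many false declarations. Infinitely many alternating true declarations would require adjacent points with $m<0$ and $m>0$, and there are none. Hence some test never ends. By Lemma 2(c) that test is at the zero.

Finally assume (3). Replace each response by its projection onto $[-B,B]$, where $B>1+\sigma$, and let $\tilde m$ be the new regression function. For a fixed symmetric error law, the mean after projection is an odd non-decreasing function of the original mean. By Chebyshev's inequality its slope on $[-1,1]$ is at least $\beta=1-\sigma^2/(B-1)^2$. So $\tilde m$ has the same signs as $m$, and $\tilde m\in M(\beta\Delta,D)$ when $\Delta\le1$.

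Projection does not increase variance, so the new second moment is at most $\sigma^2+\tilde m^2\le\sigma^2+B|\tilde m|$. Thus (2) holds. Taking $B$ large and applying the case already proved completes the proof. ∎

## 4. Remarks

A) When the root is a lattice point, the theorem of [14] confines the observations to that point and its two neighbors. Theorem 1(A) shows that under the assumptions of [14] no procedure can guarantee a smaller set. Under (2) or (3), Theorem 3 reduces the set to the root alone. This contrast parallels the one between the results of Cover [5] and the first moment results of Dembo and Peres [6] on deciding whether a mean belongs to a given set.

B) Mukerjee's own procedure has $W(1,1)=\infty$ even in the normal case. Take $m(x)=x$. Almost surely the fitted function never vanishes at a lattice point, because its value there is one of countably many nonzero linear forms in responses having a joint density. By his theorem the range of observation is extended only finitely often. So the procedure eventually observes two adjacent points of $\{-1,0,1\}$ at every stage. The expected number of observations at one of $\pm1$ is therefore infinite. The passage to the limit used for Theorem 1(B) shows that $EN$ is unbounded over the lines $x-\theta$ with $0<|\theta|<1$.

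C) The proof of Theorem 2 shows why the logarithms add. A procedure that stops wasting observations reveals where it has stopped and roughly how many it has wasted. Under $m\equiv0$ these outcomes are disjoint, so information must be paid for both the location and the scale. The records in (4) allow the scale to be paid for once, although many points are tested.

D) Theorem 2 is a worst-case statement along a sequence of values of $\Delta$, and its examples have values in the bracket much smaller than $\Delta$. For fixed $D\ge2$, Theorems 2 and 3 place the best coefficient of $\sigma^2\Delta^{-2}\log\log\Delta^{-1}$ between $2(1-1/D)$ and $2$; we have not determined it. Theorem 3 does not cover several lattice zeros, or errors that are both unbounded and asymmetric. Its constant $C$ is large, and the procedure is meant to establish sharpness rather than for small experiments.

## References

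[1] Azriel, D., Mandel, M. and Rinott, Y. (2011). The treatment versus experimentation dilemma in dose finding studies. *J. Statist. Plann. Inference* **141** 2759–2768.

[2] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

[3] Bubeck, S., Perchet, V. and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. *Proc. 26th Conference on Learning Theory.*

[4] Burnashev, M. V. and Zigangirov, K. Sh. (1974). An interval estimation problem for controlled observations. *Problems Inform. Transmission* **10** 223–231.

[5] Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* **1** 862–871.

[6] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[7] Derman, C. (1957). Non-parametric up-and-down experimentation. *Ann. Math. Statist.* **28** 795–797.

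[8] Dupač, V. and Herkenrath, U. (1984). On integer stochastic approximation. *Apl. Mat.* **29** 372–383.

[9] Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** 36–72.

[10] Frazier, P. I., Henderson, S. G. and Waeber, R. (2016). Probabilistic bisection converges almost as quickly as stochastic approximation. arXiv:1612.03964.

[11] Gretta, L. and Price, E. (2023). Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.

[12] Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory* **9** 136–143.

[13] Karp, R. M. and Kleinberg, R. (2007). Noisy binary search and its applications. *Proc. 18th ACM–SIAM Symposium on Discrete Algorithms* 881–890.

[14] Mukerjee, H. G. (1981). A stochastic approximation by observations on a discrete lattice using isotonic regression. *Ann. Statist.* **9** 1020–1025.

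[15] Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

[16] Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Proc. 10th International Workshop on Artificial Intelligence and Statistics.*

[17] Yu, Y., Banerjee, M. and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.
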